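# Transporting without Repairing: Limits of Preprocessing with Counterfactual Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Ustun and Calmon (2019) repair a black-box classifier by moving the inputs of a disadvantaged group to a new distribution with an optimal transport map. In this paper, we bound what such a repair can achieve when the new distribution is chosen with full knowledge of the population. We consider binary predictions, quadratic cost, and a group whose inputs are uniform on $[0,1]^d$, $d\ge2$. For every nontrivial classifier whose decision boundary is polyhedral or has bounded curvature, we construct populations in which some preprocessor achieves equalized odds, yet transport to any distribution removes at most an arbitrarily small part of the disparity. When the labels are fair coins on a grid of $m^d$ cells, the best accuracy over all distributions and all boundaries with curvature parameter $\kappa\in[1,m]$ is $\frac12+\tilde\Theta(\sqrt{\kappa/m})$ in expectation. The upper bound in this rate extends to every fixed smooth cost that satisfies a standard invertibility condition. The curvature assumption is sharp: there is a boundary, of class $C^{1,\alpha}$ for every $\alpha<1$ and arbitrarily close to a hyperplane, for which transport approximates every labeling.

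## 1 Introduction

A *preprocessor* repairs a fixed classifier by editing the inputs of the group on which it performs worse. Wang et al. (2019) build one in two stages. They first learn a *counterfactual distribution*, an input distribution under which the disparity would be minimal. They then move the group to that distribution by optimal transport. Two features of this method suggest room for improvement:

- A counterfactual distribution is scored as if each outcome were redrawn at the new input, whereas a preprocessor leaves outcomes unchanged. One could instead choose the distribution that minimizes the disparity of the repaired model.
- The space of distributions is very rich. As we will show, the right choice makes even a logistic regression fit arbitrary labels on a generic sample of any size.

In this paper, we ask how far the method can go with the best possible distribution. The answer depends on the curvature of the decision boundary. If the curvature is bounded, the repaired classifier can change only a few times, on average, along a certain field of directions. At resolution $1/m$, it then carries about $m^{d-1}$ bits, while the labels carry $m^d$. If the boundary is only slightly rougher, the obstruction can disappear entirely.

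**Contributions.** Our main results, for uniform inputs on a cube of fixed dimension $d\geq2$, are:

1. We show that for every nontrivial smooth or polyhedral classifier, there are populations whose equalized-odds gap is almost unaffected by quadratic-cost transport to any distribution (Proposition 7). The bound carries over to the linear program of Wang et al. on large samples (Proposition 8).
2. We determine the best accuracy of a repair on random grid labels, up to logarithmic factors (Propositions 4 and 5). For smooth classifiers, we also give an explicit hard population (Proposition 3), and our upper bounds allow a broad class of costs.
3. We show that bounded curvature cannot be replaced by any modulus of continuity $\omega$ of the normal direction with $\omega(s)/s\to\infty$ as $s\downarrow0$ (Proposition 6).

**Use Cases.** Our bounds concern a user whose purchased model errs on many scattered subpopulations of one group. This user might hope to close the gap with more auditing data or a better descent procedure. On the populations that we construct, neither helps, since every distribution that they could produce fails.

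**Related Work.** Optimal transport has been used to enforce statistical parity by moving inputs (Feldman et al., 2015; Gordaliza et al., 2019). Moving the Bayes score in this way is optimal for that criterion (Chzhen et al., 2020; Xian et al., 2023). The closest work to ours is that of Wang et al. (2019), which applies input transport to error rates and equalized odds (Hardt et al., 2016).

Earlier impossibility results have other causes. They concern corrections that see only the output of a model (Woodworth et al., 2017), representations that align the groups (Zhao and Gordon, 2022), or representations that must serve every task (Lechner et al., 2021). The irreconcilable disparities of Wang et al. require the groups to have different conditional outcome distributions. In our populations, the groups share one noiseless labeling and a perfect preprocessor exists.

Editing the inputs of a frozen model is also called reprogramming (Elsayed et al., 2019; see Ye et al., 2026, for learning bounds). Gradients of convex functions are universal for generating distributions (Huang et al., 2021), and suitable flows followed by a fixed map are universal for approximating functions (Li et al., 2023). We know of no earlier result that decides whether a threshold classifier composed with one transport map is universal. Entropy bounds for convex functions and their gradients (Bronshtein, 1976; Ancona et al., 2016) do not settle this, because the new distribution can concentrate arbitrarily close to the decision boundary.

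Our proofs borrow several ideas. Inequality (2) is the calculation behind dual space preconditioning (Maddison et al., 2021). We use commutator and trajectory estimates in the style of DiPerna and Lions (1989), Ambrosio (2004), and Crippa and De Lellis (2008), and organize them like motion compensation in video coding. The reduction for polyhedra is due to Varchenko and Gelfand (1987). The square-root imbalance of a checkerboard along lines was studied by Kolountzakis (2008).

## 2 Framework

In this section, we define transport repairs and show that they can fit any generic sample.

**Preliminaries.** Inputs lie in $\mathcal X=[0,1]^d$, where $d\ge2$, and the black box is a measurable map $h:\mathcal X\to\{0,1\}$. The *target* and *baseline* groups have input distributions $P_0$ and $P_1$. We take $P_0$ to be uniform. The outcome in both groups is given by a measurable *labeling* $Y:\mathcal X\to\{0,1\}$. Integrals are over $\mathcal X$ unless stated otherwise.

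The letter $C$ denotes constants that depend only on $d$ and the cost function, while $C_h$ may also depend on $h$. The notations $\tilde O$ and $\tilde\Theta$ hide such constants and powers of $\log m$.

**Transport Repairs.** A cost $c$ is *regular* if it is $C^3$ on $\mathbb R^d\times\mathbb R^d$ and $z\mapsto-\nabla_xc(x,z)$ is a diffeomorphism of $\mathbb R^d$ for each $x$. Examples include the quadratic cost $|x-z|^2$ used by Wang et al., and $|\Phi(x)-\Phi(z)|^2$ for a $C^3$ diffeomorphism $\Phi$ of $\mathbb R^d$.

We use the following standard facts (Brenier, 1991; Villani, 2009, Theorems 5.10 and 10.28). For a regular cost and any distribution $Q$ on $\mathcal X$, the optimal coupling of $P_0$ and $Q$ is unique and is given by a map $T_Q$. There is a continuous function $\psi$ such that, for almost every $x$, the point $T_Q(x)$ attains
$$\phi(x)=\max_{z\in\mathcal X}\,[\psi(z)-c(x,z)].\tag{1}$$
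For quadratic cost, the maps $T_Q$ are exactly the gradients of convex functions that map $\mathcal X$ into itself.

**Definition 1.** A *transport repair* of $h$ predicts $h\circ T_Q$ on the target group and $h$ on the baseline group, for some distribution $Q$ on $\mathcal X$. The best accuracy of such a repair is
$$\mathsf{Acc}(h)=\sup_Q P_0(h\circ T_Q=Y).$$

**Disparity Metrics.** For a classifier $u$ used on the target group, we measure the violation of equalized odds by
$$\mathsf M(u)=\tfrac12|\mathrm{FPR}_0(u)-\mathrm{FPR}_1(h)|+\tfrac12|\mathrm{FNR}_0(u)-\mathrm{FNR}_1(h)|,$$
where FPR and FNR are the false positive and false negative rates in the indicated group.

**Black Boxes.** We consider two families of classifiers.

**Definition 2.** For $\kappa\ge1$, a classifier is *$\kappa$-smooth* if $h=\mathbb I[f\ge0]$, where $f:\mathbb R^d\to\mathbb R$ has a $\kappa$-Lipschitz gradient and $|\nabla f|\ge1$ on $\{f=0\}\cap\mathcal X$. It is *smooth* if it is $\kappa$-smooth for some $\kappa$. It is *polyhedral* if it is a Boolean function of finitely many indicators of open or closed half-spaces. It is *nontrivial* if $0<\int h<1$.

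Linear classifiers are 1-smooth. By Sard's theorem, almost every threshold of a Gaussian kernel machine or a sigmoid network gives a smooth classifier. Decision trees, their ensembles, and thresholded ReLU networks are polyhedral.

**Example 1.** Let $h(z)=\mathbb I[w\cdot z\ge b]$, with quadratic cost. Since $T_Q$ is the gradient of a convex function, $h\circ T_Q$ is nondecreasing along every line in direction $w$. Thus, no repair can follow labels that alternate along $w$.

A sample does not reveal this restriction, because no two of its points lie on the same such line. This holds for both families.

**Proposition 1.** *Let $h$ be nontrivial, and smooth or polyhedral. Draw $x_1,\dots,x_n$ independently from $P_0$. Almost surely, for all $y_1,\dots,y_n\in\{0,1\}$, there are $z_1,\dots,z_n\in\mathcal X$ such that $h(z_i)=y_i$ and $x_i\mapsto z_i$ is the unique optimal coupling of the two empirical distributions under quadratic cost.*

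Proposition 1 shows that VC dimension and the usual Rademacher complexity place no limit on transport repairs.

## 3 Methodology

In this section, we identify a restriction that holds over the whole population. We then use it to construct hard labelings, compute the resulting rate, and show that it fails without bounded curvature.

### 3.1 Finding a Rigid Direction

For a curved boundary, no fixed direction plays the role of $w$ in Example 1. We let the direction depend on the map. If $T=\nabla\phi$ with $\phi$ smooth and convex, then the field $v=\nabla f(T)$ satisfies
$$v\cdot\nabla(f\circ T)=v^\top(D^2\phi)\,v\ge0.\tag{2}$$
Convexity also bounds $\int\|D^2\phi\|$ independently of $Q$, so $v$ has total variation $O(\kappa)$. Integrating (2) by parts then bounds the variation of the repaired classifier along $v$. The next definition records these two properties.

**Definition 3.** Fix $L\ge1$. The class $\mathcal U_K$ consists of the Lipschitz functions $U:\mathbb R^d\to[-1,1]$ that vanish outside $[-1,2]^d$ and admit a Lipschitz vector field $v$ such that $|v|\le L$, one coordinate of $v$ is identically 1, and
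$$\int_{\mathbb R^d}\big(|v\cdot\nabla U|+\|Dv\|\big)\le K.$$

**Proposition 2.** *Fix a regular cost. There are constants $L$ and $C$ such that, for every $\kappa$-smooth $h$ and every $Q$, the function $h\circ T_Q$ is a limit in $L^1(\mathcal X)$ of sums of $d+1$ members of $\mathcal U_{C\kappa}$.*

We use this value of $L$ from now on. Proposition 2 requires no margin condition and no density for $Q$.

### 3.2 Constructing a Hard Population

A field of small total variation cannot follow many tightly curved rings. This leads to a hard labeling with only two parameters. Write $\{kx\}$ for the coordinatewise fractional part of $kx$.

**Proposition 3.** *Fix a regular cost and integers $k,r\ge1$. Let*
$$Y(x)=\big\lfloor r\,|\{kx\}|^2\big\rfloor\bmod2.$$
*Then every $\kappa$-smooth classifier satisfies $\mathsf{Acc}(h)\le\frac12+C(\kappa/k+r^{-1/2})$.*

For large $k$ and $r$, this one labeling defeats all $\kappa$-smooth black boxes, including those designed with the labeling in mind.

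### 3.3 Computing the Optimal Rate

Partition $\mathcal X$ into $m^d$ equal cubic cells, where $m\ge2$. A *random grid labeling* gives the cells independent labels. We write $\pi(x)$ for the probability that the cell of $x$ has label 1, and $\mathbf E$ for expectation over the labeling.

**Proposition 4.** *Let $Y$ be a random grid labeling.*

*(a) For a fixed regular cost and any $\kappa\geq1$,*
$$\mathbf E\sup_{h\ \kappa\text{-smooth}}\ \sup_Q\Big|\int(Y-\pi)\,h\circ T_Q\Big|\le C\sqrt{\frac\kappa m}\,\log^{d+4}m.$$

*(b) For quadratic cost and a fixed polyhedral $h$,*
$$\mathbf E\sup_Q\Big|\int(Y-\pi)\,h\circ T_Q\Big|\le C_h\sqrt{\frac{\log m}m}.$$

Part (a) is our main technical result. Its proof views the cell averages of a function in $\mathcal U_K$ as a video whose frames move along $v$. We encode this video to precision $\epsilon$ with $\tilde O(Km^{d-1}/\epsilon^2)$ bits.

Since $P_0(u=Y)=\frac12+\int(Y-\frac12)(2u-1)$ for any classifier $u$, the case $\pi\equiv\frac12$ bounds $\mathsf{Acc}(h)$. The next proposition shows that these bounds are tight up to logarithms.

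**Proposition 5.** *Let the cost be quadratic and let $\pi\equiv\frac12$.*

*(a) Every nontrivial smooth or polyhedral $h$ satisfies $\mathbf E\,\mathsf{Acc}(h)\ge\frac12+(8dm)^{-1/2}$.*

*(b) If $1\le\kappa\le m$, then some fixed $\kappa$-smooth $h$ satisfies $\mathbf E\,\mathsf{Acc}(h)\ge\frac12+C^{-1}\sqrt{\kappa/m}$.*

### 3.4 Relaxing the Curvature Bound

One might expect a slightly rougher boundary to give a slightly slower rate. In fact, there may be no decay at all.

**Proposition 6.** *Let $\epsilon>0$, and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing with $\omega(s)/s\to\infty$ as $s\downarrow0$. There is a $C^1$ function $H$ with $|H|,|H'|\le\epsilon$ and $|H'(s)-H'(s')|\le\omega(|s-s'|)$ such that*
$$h(z)=\mathbb I\big[z_2+H(z_1)\ge\tfrac12\big]$$
*satisfies $\mathsf{Acc}(h)=1$ under quadratic cost for every labeling $Y$.*

Taking $\omega(s)=s\log(e/s)$ near zero gives a boundary in $C^{1,\alpha}$ for every $\alpha<1$. The boundary has fine corrugations, and a convex potential can send each input to a crest or a trough as desired. Table 1 summarizes our rates.

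| Black box | Cost | Expected best accuracy |
|---|---|---|
| Fixed, nontrivial, smooth or polyhedral | Quadratic | $\frac12+\tilde\Theta(m^{-1/2})$ |
| Best $\kappa$-smooth, $1\le\kappa\le m$ | Quadratic | $\frac12+\tilde\Theta(\sqrt{\kappa/m})$ |
| Best $\kappa$-smooth | Fixed regular | at most $\frac12+\tilde O(\sqrt{\kappa/m})$ |
| Classifier of Proposition 6 | Quadratic | $1$ |

*Table 1. Accuracy of transport repair when the $m^d$ cells are labeled by fair coins.*

## 4 Model Repair

In this section, we turn our bounds into statements about disparate impact.

**Persistent Disparity.** The black box need not be useless on the target group. It can be accurate for most of the group and still admit almost no improvement.

**Proposition 7.** *Let $h$ be nontrivial. Suppose that $h$ is smooth and the cost is regular, or that $h$ is polyhedral and the cost is quadratic. Fix $\Delta\in(0,\frac12]$ and put $\epsilon_m=C_hm^{-1/2}\log^{d+4}m$. For all large $m$, there are a labeling $Y$, constant on the $m^d$ cells, and a baseline distribution $P_1\le3P_0$ such that:*

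1. *replacing $P_0$ by $P_1$ makes the two groups identical;*
2. *some map $T:\mathcal X\to\mathcal X$ achieves $\mathsf M(h\circ T)=0$, with no errors in either group;*
3. *$|\mathsf M(h)-\Delta|\le\epsilon_m$, and $\mathsf M(h\circ T_Q)\ge\Delta-\epsilon_m$ for every $Q$.*

By the first item, $P_1$ is a counterfactual distribution with zero disparity for every metric of Wang et al. Their diagnostic therefore finds no irreconcilable difference between the groups. Nevertheless, leaving the model alone is within $2\epsilon_m$ of every transport repair.

**Optimal Transport on a Sample.** Wang et al. resample the auditing data and solve a linear program. Their new distribution is thus supported on observed points. This prevents the overfitting in Proposition 1, whichever weights are used. The *confusion matrix* of a coupling $\gamma$ on a sample is the law of $(Y(x_i),h(x_j))$ for $(i,j)\sim\gamma$.

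**Proposition 8.** *Fix a smooth or polyhedral $h$, a labeling $Y$, and $\epsilon>0$. Use quadratic cost and draw $n$ independent points from $P_0$. With probability tending to one as $n\to\infty$, every optimal coupling from the empirical distribution to any distribution on the sample has a confusion matrix within $\epsilon$, entrywise, of that of some transport repair under $P_0$.*

Proposition 7 therefore limits the sample-based method with any replacement for its descent algorithm.

**Avoiding the Bound.** A cost that depends on the labels, such as $\mathbb I[h(z)\ne Y(x)]$, escapes our bounds. So does a second transport step. The nearest-neighbor map onto a sample is the gradient of $\max_j(x\cdot x_j-|x_j|^2/2)$. Following it with the map of Proposition 1 turns $h$ into the nearest-neighbor classifier. Its error tends to zero on our populations, since their labels are locally constant almost everywhere. Both remedies place a new predictor inside the preprocessor.

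## 5 Conclusion

We have shown that a better choice of distribution cannot, in general, make transport repair achieve equalized odds. For smooth black boxes, the repair loses one dimension of capacity. The resulting rate is tight up to logarithms, and the curvature assumption is sharp.

**Limitations.** Our hard populations are worst-case constructions with continuous inputs, and our constants depend on the dimension. We make no claim about how often such populations arise in practice. The disparity bound concerns the two error rates jointly, and does not rule out matching either one alone. We do not treat entropic or constrained transport, or curved boundaries with corners. Finally, Proposition 5 gives tightness for random labelings. We do not know whether a special grid labeling can force a faster decay.

## References

- Ambrosio, L. Transport equation and Cauchy problem for BV vector fields. *Invent. Math.*, 2004.
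- Ancona, F., Cannarsa, P., and Nguyen, K. T. Quantitative compactness estimates for Hamilton–Jacobi equations. *Arch. Ration. Mech. Anal.*, 2016.
- Brenier, Y. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.
- Bronshtein, E. M. ε-entropy of convex sets and functions. *Siberian Math. J.*, 1976.
- Chzhen, E., Denis, C., Hebiri, M., Oneto, L., and Pontil, M. Fair regression with Wasserstein barycenters. *NeurIPS*, 2020.
- Crippa, G. and De Lellis, C. Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.*, 2008.
- DiPerna, R. J. and Lions, P.-L. Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.*, 1989.
- Dudley, R. M. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1967.
- Elsayed, G., Goodfellow, I., and Sohl-Dickstein, J. Adversarial reprogramming of neural networks. *ICLR*, 2019.
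- Feldman, M., Friedler, S., Moeller, J., Scheidegger, C., and Venkatasubramanian, S. Certifying and removing disparate impact. *KDD*, 2015.
- Gordaliza, P., del Barrio, E., Gamboa, F., and Loubes, J.-M. Obtaining fairness using optimal transport theory. *ICML*, 2019.
- Hardt, M., Price, E., and Srebro, N. Equality of opportunity in supervised learning. *NeurIPS*, 2016.
- Huang, C.-W., Chen, R. T. Q., Tsirigotis, C., and Courville, A. Convex potential flows: Universal probability distributions with optimal transport and convex optimization. *ICLR*, 2021.
- Kolountzakis, M. N. The discrepancy of a needle on a checkerboard. *Online J. Anal. Comb.*, 2008.
- Lechner, T., Ben-David, S., Agarwal, S., and Ananthakrishnan, N. Impossibility results for fair representations. arXiv:2107.03483, 2021.
- Li, Q., Lin, T., and Shen, Z. Deep learning via dynamical systems: An approximation perspective. *J. Eur. Math. Soc.*, 2023.
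- Maddison, C. J., Paulin, D., Teh, Y. W., and Doucet, A. Dual space preconditioning for gradient descent. *SIAM J. Optim.*, 2021.
- Varchenko, A. N. and Gelfand, I. M. Heaviside functions of a configuration of hyperplanes. *Funct. Anal. Appl.*, 1987.
- Villani, C. *Optimal Transport: Old and New*. Springer, 2009.
- Wang, H., Ustun, B., and Calmon, F. P. Repairing without retraining: Avoiding disparate impact with counterfactual distributions. *ICML*, 2019.
- Woodworth, B., Gunasekar, S., Ohannessian, M., and Srebro, N. Learning non-discriminatory predictors. *COLT*, 2017.
- Xian, R., Yin, L., and Zhao, H. Fair and optimal classification via post-processing. *ICML*, 2023.
- Ye, Z., Chen, P.-Y., and Liu, F. On the learnability of model reprogramming: A reachability and relabeling perspective. arXiv:2611.33889, 2026.
- Zhao, H. and Gordon, G. J. Inherent tradeoffs in learning fair representations. *JMLR*, 2022.

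## A Omitted Proofs

### A.1 Proof of Proposition 1

Call an interior point $z_0$ a *crossing with normal $w$*, where $|w|=1$, if there is a $C^1$ function $f$ near $z_0$ with $f(z_0)=0$ and $\nabla f(z_0)=w$, such that $h=1$ where $f>0$ and $h=0$ where $f<0$.

A nontrivial smooth classifier has a crossing by the intermediate value theorem. For a nontrivial polyhedral classifier, take a generic segment between two open regions with different predictions. It meets the defining hyperplanes one at a time, and one of these points is a crossing.

**Lemma 1.** *Let $|w|=1$, and let $\eta$ be a smooth function that is constant along $w$. There is a smooth function $\varphi$, strictly convex on $\mathcal X$, with the following property. For every crossing $z_0$ with normal $w$ and all small $\epsilon>0$, the map $T=z_0+\epsilon\nabla\varphi$ sends $\mathcal X$ into itself, and $h\circ T$ equals 1 where $\eta\ge1$ and 0 where $\eta\le-1$.*

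*Proof.* Let $\Pi$ be the projection onto $w^\perp$. Put $\delta=1/(2\sqrt d)$ and
$$a(x)=\delta\,w\cdot x+\eta(x),\qquad\varphi(x)=\frac{a(x)^2}{2\delta}+\frac M2|\Pi x|^2.$$
The Hessian is $\delta^{-1}\nabla a\nabla a^\top+\delta^{-1}aD^2\eta+M\Pi$. Since $(D^2\eta)w=0$ and $w\cdot\nabla a=\delta$, it is positive definite on $\mathcal X$ for large $M$. Moreover, $w\cdot\nabla\varphi=a$ and $|a-\eta|\le\frac12$ on $\mathcal X$. The claim follows from the uniform expansion $f(T(x))=\epsilon a(x)+o(\epsilon)$. ∎

Almost surely, the points $\Pi x_i$ are distinct, so we can choose $\eta$ with $\eta(x_i)=2y_i-1$. Put $\phi=z_0\cdot x+\epsilon\varphi$ and $z_i=\nabla\phi(x_i)$. Then $h(z_i)=y_i$. Strict convexity gives $(x_i-x_j)\cdot z_j<\phi(x_i)-\phi(x_j)$ for $i\ne j$. Summing against a coupling with uniform marginals shows that the diagonal coupling uniquely maximizes $\sum_{ij}\gamma_{ij}\,x_i\cdot z_j$. It therefore uniquely minimizes the quadratic cost. ∎

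### A.2 Proof of Proposition 2

**Smoothing the map.** Let $\mathcal B=[-1,2]^d$. Formula (1) defines $\phi$ on all of $\mathbb R^d$. On $[-2,3]^d$, the function $\phi$ is $C$-Lipschitz and $\phi+C|x|^2$ is convex.

Let $E(x,\cdot)$ be the inverse of $-\nabla_xc(x,\cdot)$. The map $E$ is $C^2$ by the inverse function theorem. Wherever $\phi$ is differentiable, the unique maximizer in (1) is $T(x)=E(x,\nabla\phi(x))$. In particular, $T=T_Q$ almost everywhere on $\mathcal X$.

The function $\phi+c(\cdot,T(x))$ is minimized at $x$. By Alexandrov's theorem, $D^2\phi+c_{xx}(x,T)\succeq0$ almost everywhere. This also holds in the sense of distributions, since the singular part of $D^2\phi$ is positive semidefinite.

Let $\phi_\epsilon$ be a mollification of $\phi$ and put $T_\epsilon=E(x,\nabla\phi_\epsilon)$. On $\mathcal B$, we have $|T_\epsilon|\le C$ and $T_\epsilon\to T$ almost everywhere. Write $A=(-\partial_{x_i}\partial_{z_j}c)_{ij}$, which is invertible. Differentiating $\nabla\phi_\epsilon=-\nabla_xc(x,T_\epsilon)$ gives a symmetric matrix
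$$\Sigma:=A(x,T_\epsilon)\,DT_\epsilon=D^2\phi_\epsilon+c_{xx}(x,T_\epsilon)\succeq-e_\epsilon I.$$
Here $e_\epsilon$ is the norm of the difference between $c_{xx}(x,T_\epsilon)$ and the mollification of $c_{xx}(x,T)$. It is bounded by $C$ and tends to zero in $L^1(\mathcal B)$. By the divergence theorem,
$$\int_{\mathcal B}\|DT_\epsilon\|\le C\int_{\mathcal B}(\Delta\phi_\epsilon+C)\le C.\tag{3}$$

**Bounding the variation along a field.** Define
$$p(x,z)=A(x,z)^{-\top}\frac{\nabla f(z)}{\max(1,|\nabla f(z)|)}.$$
On the bounded set of arguments that occur, $|p|\le C$ and $p$ is $C\kappa$-Lipschitz. There is also a constant $\tau\geq1/C$ such that $\max_i|p_i(x,z)|\ge2\tau$ whenever $x\in\mathcal B$, $z\in\mathcal X$ and $f(z)=0$.

Let $\theta:\mathbb R\to[0,1]$ be smooth and nondecreasing. Put $u=\theta(f(T_\epsilon))$ and $N=p(x,T_\epsilon)$. Then
$$N\cdot\nabla u=\theta'(f(T_\epsilon))\,\max(1,|\nabla f(T_\epsilon)|)\;N^\top\Sigma N.$$
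For fixed $\theta$, the negative part of this expression tends to zero in $L^1(\mathcal B)$. Integration by parts and (3) give $\int_{\mathcal B}N\cdot\nabla u\le C+\int_{\mathcal B}|\operatorname{div}N|\le C\kappa$. Hence, for small $\epsilon$,
$$\int_{\mathcal B}|N\cdot\nabla u|\le C\kappa,\tag{4}$$
where $C$ does not depend on $\theta$.

**Splitting by coordinates.** For $1\le i\le d$, put
$$a_i=(|p_i|-\tau)_+,\qquad\chi_i=\frac{a_i}{\max(\tau,\sum_ja_j)},\qquad\chi_0=1-\sum_{i=1}^d\chi_i.$$
Let $V^i$ be the vector whose $i$th coordinate is 1 and whose $j$th coordinate, for $j\ne i$, is $p_jp_i/\max(p_i^2,\tau^2)$. All these functions are bounded by $C$ and are $C\kappa$-Lipschitz. Where $\chi_i>0$, we have $V^i=p/p_i$ and $|p_i|>\tau$.

Set $U_i=u\,\chi_i(x,T_\epsilon)$ and $v_i=V^i(x,T_\epsilon)$. Then
$$|v_i\cdot\nabla U_i|+\|Dv_i\|\le\tau^{-1}|N\cdot\nabla u|+C\kappa(1+\|DT_\epsilon\|).$$
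By (3) and (4), the integral over $\mathcal B$ is at most $C\kappa$.

The function $\chi_0(x,z)$ vanishes when $z\in\mathcal X$ and $f(z)=0$. Thus, $h(z)\chi_0(x,z)$ is $C\kappa$-Lipschitz on $\mathcal B\times\mathcal X$. Let $U_0(x)$ be its value when $z$ is the projection of $T_\epsilon(x)$ onto $\mathcal X$. By (3), $U_0$ obeys the same bound with $v_0=(1,0,\dots,0)$.

Take fixed Lipschitz cutoffs $\zeta,\zeta'$ with values in $[0,1]$ and support in $\mathcal B$, such that $\zeta=1$ on $\mathcal X$ and $\zeta'=1$ on the support of $\zeta$. Multiply $U_i$ by $\zeta$, and multiply all coordinates of $v_i$ except the distinguished one by $\zeta'$. This gives $d+1$ members of $\mathcal U_{C\kappa}$.

As $\epsilon\to0$, their sum converges boundedly and almost everywhere on $\mathcal X$ to
$$h(T)\chi_0(x,T)+\theta(f(T))\,(1-\chi_0(x,T)).$$
Letting $\theta$ converge pointwise to the indicator of $[0,\infty)$ completes the proof. ∎

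### A.3 Proof of Proposition 3

Put $g=1-2Y$. We show that every $U\in\mathcal U_K$ satisfies
$$\Big|\int Ug\Big|\le C\big(K/k+r^{-1/2}\big).\tag{5}$$
The result then follows from Proposition 2, applied to $h$ and to the constant classifier 1.

Split $\mathcal X$ into $k^d$ tiles, and use the coordinates $y=\{kx\}$ on each. All derivatives and integrals below refer to one tile in these coordinates. Put $K'=\int(|v\cdot\nabla U|+\|Dv\|)$. The average of $K'$ over the tiles is at most $K/k$. For every Lipschitz function $\zeta$, integration by parts gives
$$\Big|\int v\cdot\nabla\zeta\Big|+\Big|\int U\,v\cdot\nabla\zeta\Big|\le C\|\zeta\|_\infty(1+K').\tag{6}$$

Let $a=\sqrt r\,v\cdot y$ and $\beta=1/(1+a^2)$. Then $v\cdot\nabla a=\sqrt r\,\big(|v|^2+O(\|Dv\|)\big)$. Since $|v|\ge1$, inequality (6) yields
$$\int\beta\le r^{-1/2}\int v\cdot\nabla\arctan a+CK'\le C(r^{-1/2}+K').\tag{7}$$

Next, let $G(s)=\int_0^s(-1)^{\lfloor t\rfloor}dt\in[0,1]$, and put
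$$\zeta=\frac{G(r|y|^2)}{2\sqrt r}\cdot\frac a{1+a^2}.$$
We have $v\cdot\nabla G(r|y|^2)=2\sqrt r\,ag$ almost everywhere. The derivative of $a/(1+a^2)$ in $a$ is at most $\beta$ in absolute value. Therefore,
$$v\cdot\nabla\zeta=g(1-\beta)+O(\beta+\|Dv\|).$$
Since $\|\zeta\|_\infty\le r^{-1/2}$, inequalities (6) and (7) give $|\int Ug|\le C(r^{-1/2}+K')$. Averaging over the tiles proves (5). ∎

### A.4 Proof of Proposition 4

Part (a) relies on the following lemma.

**Lemma 2.** *Let $K\ge1$ and $1/m\le\epsilon\le1$. The vectors of cell averages of the functions in $\mathcal U_K$ can be covered by $\exp(CKm^{d-1}\epsilon^{-2}\log^{2d+5}m)$ balls of radius $\epsilon$ in $\ell_\infty$.*

*Proof.* We describe a code of the required length. After recording which coordinate of $v$ equals 1, we may assume that it is the first. Write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$. Rescale space by $m$, so that cells are unit cubes. The function $\nu=|v\cdot\nabla U|+\|Dv\|$ now has total integral at most $Km^{d-1}$.

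**Step 1: Averaging.** For $\square=x+[0,1]^d$, define
$$W(x)=\int_\square U,\qquad\bar v(x)=(1,b(x))=\int_\square v,\qquad F(x)=\int_\square\nu.$$
The functions $W$ and $b$ are $C^1$, with $|\nabla W|\le C$, $|b|\le L$ and $\|Db\|\le F$. Integration by parts, with outer normal $\mathbf n$, gives
$$\bar v\cdot\nabla W=\int_\square v\cdot\nabla U+\int_\square U\operatorname{div}v+\int_{\partial\square}U\,(\bar v(x)-v)\cdot\mathbf n.$$
The $L^1$ trace and Poincaré inequalities on a cube bound the last term by $C\int_\square\|Dv\|$. Thus,
$$|\partial_tW+b\cdot\nabla_yW|\le CF.\tag{8}$$

For $\ell\ge1$, let $F_\ell(t,y)$ be the integral of $\nu$ over $[t,t+1]\times(y+[-3\ell,3\ell]^{d-1})$. By Fubini's theorem,
$$\int_{\mathbb R^d}F_\ell\le(6\ell)^{d-1}Km^{d-1}.\tag{9}$$
If $|y'-y|_\infty\le2\ell$, then
$$F(t,y')\le F_\ell(t,y),\qquad|b(t,y')-b(t,y)|\le\sqrt d\,F_\ell(t,y).\tag{10}$$
For the second inequality, integrate $\|Db\|\le F$ along the segment from $y$ to $y'$. Any given point belongs to the moving unit cube for a length of at most $\sqrt d$.

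**Step 2: Frames and quiet cubes.** It suffices to encode the *frames* $W_t=W(t,\cdot)$, for $t=0,\dots,m-1$, with uniform error at most $\epsilon$. Put $J=\lceil\log_2m\rceil+2$. Every frame vanishes outside $\mathcal Y=[-2m,-2m+2^J)^{d-1}$. Set $\delta=\epsilon/(C_0J)$ for a sufficiently large constant $C_0$.

For $t\ge1$, obtain $t^-$ by subtracting from $t$ the largest power of two that divides it. Repeating this operation reaches zero in at most $J$ steps. The intervals $I_t=[t^-,t]$ have at most $J$ different lengths, and those of equal length are disjoint.

Fix $t\ge1$. Let $\Gamma_s(y)$ solve $\partial_s\Gamma_s=b(s,\Gamma_s)$ with $\Gamma_t(y)=y$. Each $\Gamma_s$ is a $C^1$ diffeomorphism. Call a dyadic subcube $R$ of $\mathcal Y$, with side $\ell\ge1$, *quiet* if some $y_0\in R$ satisfies
$$\int_{I_t}F_\ell(s,\Gamma_s(y_0))\,ds\le\delta.$$
Otherwise, call it *loud*.

Suppose that $R$ is quiet and $y\in R$. Follow the trajectories of $y$ and $y_0$ backward over $I_t$. While they are within $2\ell$ in $\ell_\infty$, inequality (10) shows that their difference changes by at most $\sqrt d\,\delta\le\frac12$. They start within $\ell$, so they remain within $2\ell$ throughout.

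By (8) and (10), $W$ changes by at most $C\delta$ along the trajectory of $y$. This trajectory ends within $C\delta$ of $y+D_R$, where $D_R$ is $\Gamma_{t^-}(y_0)-y_0$ rounded to $\delta\mathbb Z^{d-1}$. Since $W$ is $C$-Lipschitz,
$$|W_t(y)-W_{t^-}(y+D_R)|\le C\delta\qquad\text{for all }y\in R.\tag{11}$$
As $|D_R|\le Cm$, this vector takes $C\log m$ bits to record.

**Step 3: Counting loud cubes.** Let $n(t,\ell)$ be the number of loud cubes of side $\ell$ in frame $t$, and let $\Omega$ be their union. For $y\in\Omega$, let $\sigma(y)$ be the largest $\sigma\in I_t$ with $\int_\sigma^tF_\ell(s,\Gamma_s(y))\,ds=\delta$.

Since $|\operatorname{div}_yb|\le dF_\ell$, Liouville's formula gives $\det D\Gamma_s(y)\ge e^{-d\delta}\ge\frac12$ for $\sigma(y)\le s\le t$. A change of variables yields
$$\delta\,\ell^{d-1}n(t,\ell)=\int_\Omega\int_{\sigma(y)}^tF_\ell(s,\Gamma_s(y))\,ds\,dy\le2\int_{I_t\times\mathbb R^{d-1}}F_\ell.$$
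Sum over $t$ using (9), and then over the $J+1$ side lengths. We obtain
$$\sum_{t,\ell}n(t,\ell)\le CJ^2Km^{d-1}/\delta.\tag{12}$$

For each $t\ge1$, start from $\mathcal Y$ and repeatedly split every loud cube of side greater than 1 into its dyadic children. This partitions the frame into quiet cubes and loud unit cubes. Partition frame 0 into unit cubes. Since $K\ge1$ and $d\ge2$, the total number of pieces is also at most $CJ^2Km^{d-1}/\delta$.

**Step 4: Encoding a unit cube directly.** As $y$ ranges over a unit cube, $W_t(y)$ is the integral of $U$ over a box inside a fixed $d$-dimensional cube of side 2. Let $q=\lceil\log_2(1/\delta)\rceil$. Consider the *dyadic boxes* in this cube, meaning products of dyadic subintervals of its sides with depth at most $q$. Up to a set of volume $C\delta$, every box is a disjoint union of at most $(2q)^d$ dyadic boxes.

Put $\delta'=\delta/q^d$. For every dyadic box of volume at least $\delta'$, record the integral of $U$ to precision $\delta'$. Treat the other integrals as zero, which also incurs error at most $\delta'$ each. This determines $W_t$ on the unit cube to within $C\delta$. There are at most $(q+1)^d2^d/\delta'$ recorded numbers, so the cost is at most $C\delta^{-1}\log^{2d+1}m$ bits.

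**Step 5: Decoding.** Record the frame, position and size of each piece, using $C\log m$ bits. For a quiet piece, record $D_R$. For all other pieces, use Step 4.

Decode the frames in order, using (11) on quiet pieces and the value zero outside $\mathcal Y$. The uniform error in frame $t$ exceeds that in frame $t^-$ by at most $C\delta$. It is therefore at most $CJ\delta\le\epsilon$. The total number of bits is at most
$$CJ^2Km^{d-1}\delta^{-2}\log^{2d+1}m\le CKm^{d-1}\epsilon^{-2}\log^{2d+5}m.\qquad∎$$

**Part (a).** We use the following standard form of the entropy bound of Dudley (1967). Let $\xi_1,\dots,\xi_M\in[-1,1]$ be independent and centered. If $\mathcal A\subset[-1,1]^M$ has $\ell_\infty$ covering numbers $N(\epsilon)$, then for $0<\alpha\le\frac12$,
$$\mathbf E\sup_{a\in\mathcal A}\Big|\frac1M\sum_i\xi_ia_i\Big|\le C\alpha+\frac C{\sqrt M}\int_\alpha^1\sqrt{\log(2N(\epsilon))}\,d\epsilon.$$
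Take $M=m^d$ and $\alpha=1/m$. Lemma 2 gives
$$\mathbf E\sup_{U\in\mathcal U_K}\Big|\int(Y-\pi)U\Big|\le C\sqrt{K/m}\,\log^{d+4}m.$$
Proposition 2 completes the proof, since $\mathcal U_{C\kappa}$ depends on neither $h$ nor $Q$. ∎

**Part (b).** Write $h$ as a multilinear polynomial in half-space indicators $B_i$ with inward normals $w_i$. We first reduce to monomials whose normals are linearly independent.

Suppose that $\sum_{i\in I}\lambda_iw_i=0$, where $I$ is nonempty and each $\lambda_i\ne0$. Consider the pattern $B_i=\mathbb I[\lambda_i>0]$ for $i\in I$, and its complement. If they occurred at points $z$ and $z'$, then every term $\lambda_iw_i\cdot(z-z')$ would be positive, although the terms sum to zero. Thus, one of the two patterns never occurs. Expanding its indicator expresses $\prod_{i\in I}B_i$, at every point, through monomials of lower degree. Induction on the degree gives the reduction.

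It now suffices to treat $u=\prod_{i\le j}B_i\circ T_Q$, where $w_1,\dots,w_j$ are independent. Extend them to a basis $w_1,\dots,w_d$. As in Example 1, $B_i\circ T_Q$ is nondecreasing along $w_i$ on a set of full measure.

Let $\Lambda$ be a uniformly random translate of the lattice generated by the vectors $w_i/m$, and let $V\le C_hm^{-d}$ be its covolume. Then
$$\int(Y-\pi)u=V\,\mathbb E_\Lambda\sum_{x\in\Lambda\cap\mathcal X}(Y-\pi)(x)\,u(x).$$
For each $i$, the set $\Lambda\cap\mathcal X$ lies on at most $C_hm^{d-1}$ lines in direction $w_i$, each containing at most $C_hm$ points. Hence there are at most $\exp(C_hm^{d-1}\log m)$ products of binary functions with the required monotonicity on this set.

For each such product, the sum consists of $m^d$ independent centered terms, one per cell, each bounded by $C_h$. By the sub-Gaussian maximal inequality, the expected largest absolute sum is at most $C_h\sqrt{m^{2d-1}\log m}$. Multiplying by $V$ and averaging over $\Lambda$ proves the claim. ∎

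### A.5 Proof of Proposition 5

**Part (a).** Take a crossing with normal $w$, and put $g=2Y-1$. Given a measurable subset of $w^\perp$, apply Lemma 1 with $\eta$ equal to 1 and $-1$ over large compact subsets of that set and its complement. This shows that transport repairs approximate in $L^1$ every classifier that is constant along $w$. Predicting the majority label on each line gives
$$\mathsf{Acc}(h)\ge\frac12+\frac12\int_{w^\perp}\Big|\int_{(y+\mathbb Rw)\cap\mathcal X}g\,\Big|\,dy.$$
The grid cuts a segment of length $\lambda$ into at most $dm$ pieces, of lengths $\lambda_i$, that lie in distinct cells. By the Khintchine and Cauchy–Schwarz inequalities, the expected absolute integral over the segment is at least $(\sum_i\lambda_i^2/2)^{1/2}\ge\lambda/\sqrt{2dm}$. The lengths $\lambda$ integrate to 1 over $w^\perp$, which proves the claim.

**Part (b).** If $\kappa<2\pi$, apply part (a) to a nontrivial linear classifier. Otherwise, let $k=\lfloor\kappa/(2\pi)\rfloor$ and $f(z)=-\cos(2\pi kz_1)/(2\pi k)$. The resulting classifier is $\kappa$-smooth. It has crossings with normal $(1,0,\dots,0)$ at
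$$z^{(j)}=\big((j+\tfrac14)/k,\tfrac12,\dots,\tfrac12\big),\qquad0\le j<k.$$
Choose affine functions $\ell_j$ with gradients $z^{(j)}$ so that $\ell_j$ is strictly largest on the slab $j<kx_1<j+1$. Given any functions $\varphi_j$ from Lemma 1, the function $\max_j(\ell_j+\epsilon\varphi_j)$ is convex on $\mathcal X$. At each point of the $j$th open slab, its gradient equals $z^{(j)}+\epsilon\nabla\varphi_j$ for all small $\epsilon$.

We can therefore approximate the majority label on each line separately in each slab. Each such segment meets at most $m/k+2\le3m/k$ cells. The calculation in part (a) gives $\mathbf E\,\mathsf{Acc}(h)\ge\frac12+\frac12\sqrt{k/(6m)}$, and $k\ge\kappa/(4\pi)$. ∎

### A.6 Proof of Proposition 6

**The boundary.** For $j\ge1$ and an integer $N_j\ge2^j$, define
$$H_j(s)=N_j^{-2}\sin^3\!\big(\pi N_j(2^js-1)\big)\quad\text{on }[2^{-j},2^{1-j}],$$
and set $H_j=0$ elsewhere. This function is $C^2$, with $|H_j'|\le C2^j/N_j$ and $|H_j''|\le C4^j$. Thus,
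$$|H_j'(s)-H_j'(s')|\le C4^j\min\big(|s-s'|,\,2^{-j}/N_j\big).$$
By the assumptions on $\omega$, we can choose $N_j$ so large that the right side is at most $2^{-j}\omega(|s-s'|)$ and that $|H_j|,|H_j'|\le2^{-j}\epsilon$. Then $H=\sum_jH_j$ has the stated regularity.

**The map.** Fix $\eta\in C_c^\infty(\mathbb R^d)$ and a large $j$. Write $N=N_j$, $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$, and $s_i=(i+\frac12)/N$. With $M=\sup\|D^2\eta\|$, put
$$\varphi(s,y)=\max_{0\le i<N}\Big\{ss_i-\frac{s_i^2}2+\frac{(-1)^i\eta(s_i,y)+M|y|^2/2}{N^2}\Big\}.$$
Each term is convex, so $\varphi$ is convex. Let
$$T=(2^{-j},\tfrac12,\dots,\tfrac12)+2^{-j}\nabla\varphi.$$
At a point of differentiability with maximizing index $i$, we have $T_1=2^{-j}(1+s_i)$, and hence $H(T_1)=(-1)^iN^{-2}$. Every other coordinate of $T$ is within $O_\eta(2^{-j}N^{-2})$ of $\frac12$. For large $j$, it follows that $T$ maps into $\mathcal X$ and that $h(T(x))=1$ exactly when $i$ is even.

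**The parity of the maximizer.** The index $i$ maximizes
$$-\tfrac12N^2(s-s_i)^2+(-1)^i\eta(s_i,y),$$
so $|s-s_i|=O_\eta(1/N)$. Suppose that $|\eta(x)|\ge1$. If $(-1)^i\eta(x)<0$, the maximum is at most $-1+O_\eta(1/N)$. However, some index $i'$ of the other parity satisfies $|s-s_{i'}|\le3/(2N)$, and its value is at least $-\frac98+1-O_\eta(1/N)$. This is a contradiction for large $j$.

Thus, almost everywhere, $h\circ T=1$ where $\eta\ge1$ and $h\circ T=0$ where $\eta\le-1$. Choose $\eta$ to equal 1 and $-1$ on compact subsets of $\{Y=1\}$ and $\{Y=0\}$ whose total measure is arbitrarily close to 1. This gives $\mathsf{Acc}(h)=1$. ∎

### A.7 Proof of Proposition 7

Let $\mu=\int h$. For $\alpha\in[0,\frac12]$, put $\pi^*=\alpha+(1-2\alpha)h$ and $p=\int\pi^*$. The number $p$ lies between $\mu$ and $\frac12$. By continuity, we can choose $\alpha$ so that
$$\frac12-\frac{(1-2\alpha)\mu(1-\mu)}{2p(1-p)}=\Delta.$$

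On each cell, let $\pi$ equal the value of $\pi^*$ at its center. The decision boundary is covered by finitely many Lipschitz graphs, so it meets at most $C_hm^{d-1}$ cells. Hence $\int|\pi-\pi^*|\le C_h/m$. Also, any fixed classifier $u$ satisfies $\mathbf E|\int(Y-\pi)u|\le m^{-d/2}$. Together with Proposition 4, these bounds give a grid labeling such that
$$\Big|\int(Y-\pi^*)u\Big|\le\epsilon':=C_hm^{-1/2}\log^{d+4}m\tag{13}$$
for $u=1$, for $u=h$, and for every $u=h\circ T_Q$.

Let $P_1$ be $P_0$ conditioned on $\{h=Y\}$. By (13), the events $\{h=Y=1\}$ and $\{h=Y=0\}$ have probabilities $(1-\alpha)\mu+O(\epsilon')$ and $(1-\alpha)(1-\mu)+O(\epsilon')$. For large $m$, both labels therefore occur under $P_1$, and $P_1\le3P_0$.

Item 1 holds because the groups share a labeling. For item 2, note that $h$ makes no errors under $P_1$. Let $T(x)$ be a fixed accepted point when $Y(x)=1$, and a fixed rejected point otherwise.

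For item 3, the baseline error rates are zero. With moments taken under $P_0$, inequality (13) gives
$$\mathsf M(u)=\frac12-\frac{\operatorname{Cov}(Y,u)}{2\operatorname{Var}(Y)}=\frac12-\frac{(1-2\alpha)\operatorname{Cov}(h,u)}{2p(1-p)}+O_h(\epsilon').$$
Finally, $\operatorname{Cov}(h,u)=\int(h-\mu)u\le\mu(1-\mu)$, with equality for $u=h$. ∎

### A.8 Proof of Proposition 8

Let $\gamma$ be an optimal coupling on the sample. By linear programming duality, there are numbers $\psi_j$ such that $\gamma_{ij}>0$ only if $j$ attains the maximum at $x=x_i$ in
$$\phi(x)=\max_j\,(x\cdot x_j-\psi_j).$$
The map $T=\nabla\phi$ gives a transport repair. By the law of large numbers for $Y$, it suffices to compare $\sum_{ij}\gamma_{ij}g(x_i)h(x_j)$ with $\int g\,h(T)$ for $g\in\{Y,1-Y\}$, uniformly in $\gamma$.

**Isolating the boundary.** Fix a small $\rho>0$. The classifier is locally constant outside a closed null set. Choose a neighborhood $\mathcal O$ of this set with $P_0(\mathcal O)<\rho$. Let $\chi:\mathcal X\to[0,1]$ be Lipschitz, equal to 1 near the null set, and equal to 0 outside $\mathcal O$. Then $h_0=h(1-\chi)$ is also Lipschitz. Let $\lambda\geq1$ bound both Lipschitz constants.

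Put $I=\{j:x_j\in\mathcal O\}$. With probability tending to one, $|I|\le\rho n$. Define $u_\psi(x)=h(x_{j'})$, where $j'$ is the smallest maximizer of $x\cdot x_{j'}-\psi_{j'}$ over $I$, and set $u_\psi=0$ if $I$ is empty. If $j$ attains $\phi(x)$ and there is no tie for the maximum over $I$, then
$$h(x_j)=h_0(x_j)+\chi(x_j)u_\psi(x).\tag{14}$$

Ties have $P_0$-measure zero. Almost surely, for every $\psi$, they also occur at no more than $|I|$ sample points outside $\mathcal O$. To see this, join two tied indices by an edge for each such point. More than $|I|$ edges would create a cycle. Summing the tie equations around it would give $\sum_lx_{i_l}\cdot(x_{j_l}-x_{j_{l+1}})=0$, with distinct $i_l\notin I$ and distinct $j_l\in I$. Each of these finitely many equations holds with probability zero.

**Reducing to finitely many maps.** Consider the convex functions on $\mathbb R^d$ that vanish at zero and have subgradients in $\mathcal X$. By the Arzelà–Ascoli theorem, for each $\beta\in(0,1)$ this class contains a finite uniform $\beta^2$-net $\{\phi_a\}$ on $[-1,2]^d$.

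Normalize $\phi(0)=0$ and choose $\phi_a$ within $\beta^2$ of $\phi$. At $x\in\mathcal X$, the $l$th coordinate of any subgradient of either function lies between
$$\frac{\phi_a(x)-\phi_a(x-\beta e_l)}\beta-2\beta\qquad\text{and}\qquad\frac{\phi_a(x+\beta e_l)-\phi_a(x)}\beta+2\beta.$$
Let $r_a(x)$ be the sum over $l$ of the lengths of these intervals. The two difference quotients are bounded and are translates of each other by $\beta e_l$, so $\int r_a\le C\beta$. Take $\beta=\rho/\lambda$, and define
$$G_{a,\psi}=g\,\big[h_0(\nabla\phi_a)+\chi(\nabla\phi_a)\,u_\psi\big].$$
Whenever (14) holds, $g(x)h(x_j)$ is within $2\lambda r_a(x)$ of $G_{a,\psi}(x)$. Apply the law of large numbers to the finitely many functions $r_a$. With probability tending to one, the two quantities that we are comparing are then within $C\rho$ of the sample mean and the population mean of $G_{a,\psi}$, respectively.

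**Uniform convergence.** Condition on $I$ and the points that it indexes. The other $n-|I|$ points are independent with law $P_0(\cdot\mid\mathcal O^c)$, which is within $\rho$ of $P_0$ in total variation.

On any $n-|I|$ points, the functions $u_\psi$ have at most $\binom n{|I|}\le e^{n\rho\log(e/\rho)}$ patterns. Indeed, a small perturbation of $\psi$ makes the selected maximizers strict. An assignment by strict maximizers uniquely maximizes $\sum_xx\cdot x_{j(x)}$ among assignments that use each index the same number of times. It is therefore determined by these counts.

Symmetrization, the sub-Gaussian maximal inequality and the bounded differences inequality now bound the difference between the two means by $C\sqrt{\rho\log(e/\rho)}$, uniformly in $a$ and $\psi$, with probability tending to one. Choosing $\rho$ sufficiently small completes the proof. ∎
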